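# Weak cluster sets of hybrid algorithms for nonexpansive semigroups with non-vanishing steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the implicit and explicit hybrid algorithms of Jiang and Wang, with the standard equilibrium resolvent, when the averaging time tends to infinity but the step does not tend to zero. In an infinite-dimensional Hilbert space both algorithms can fail to converge weakly, even for the operator $F=I-a$, a smooth convex gradient flow and a trivial equilibrium problem. For this operator and a trivial equilibrium problem, we estimate the worst-case diameter of the weak cluster set of the implicit algorithm with step $t\in(0,1)$. Relative to the distance from $a$ to the common fixed point set $C$, it lies between $\frac12\sqrt t(1-t)$ and $2\sqrt t(1-t)$, and it is asymptotic to $\sqrt t$ as $t\to0$. When the closed affine hull of $C$ has infinite codimension, we determine exactly which cluster sets occur as the semigroup and $a$ vary, both with and without an equilibrium problem.

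**Keywords:** nonexpansive semigroup; hybrid steepest descent; mixed equilibrium problem; nonlinear ergodic theorem; weak cluster set

## 1 Introduction

Let $H$ be a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For a nonempty closed convex set $D$, we write $P_D$ for the metric projection and $d_D$ for the distance function. Given $\Theta:H\times H\to\mathbb R$ and $\varphi:H\to\mathbb R$, the mixed equilibrium problem asks for $x\in H$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in H.$$

Its solution set is denoted by $\Omega$ and its resolvent, recalled in Section 2, by $J_r$.

A nonexpansive semigroup $\mathcal S=\{S(s):s\ge0\}$ is a family of nonexpansive self-mappings of $H$ with continuous orbits, such that $S(0)=I$ and $S(s+s')=S(s)S(s')$. Its common fixed point set $C$ is always assumed nonempty. Its ergodic means are

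$$M_\gamma x=\frac1\gamma\int_0^\gamma S(s)x\,ds,\quad\gamma>0.$$

Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian. The basic example is $F=I-a$, that is, $Fx=x-a$ for a fixed $a\in H$. For any step $t>0$, the solution of the variational inequality for $F$ over $C$ is characterized by

$$x=P_C(x-tFx).\tag{1.1}$$

The hybrid steepest descent method of Yamada [1] replaces the projection by a nonexpansive mapping and lets the step vanish. Shioji and Takahashi [2] had used the means $M_\gamma$ with vanishing steps to approximate $P_Ca$.

In 2014, building on Ceng and Yao [3] and Yang *et al.* [4], Jiang and Wang [5] considered the implicit algorithm

$$x=M_\gamma(I-tF)J_rx\tag{1.2}$$

and the explicit algorithm

$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nM_{t_n}J_ry_n.\tag{1.3}$$

Let $x^*$ solve the variational inequality over $\Gamma=\Omega\cap C\neq\emptyset$. Their first theorem gives strong convergence of (1.2) to $x^*$ as $t\to0$ and $\gamma\to\infty$. Their second theorem admits constant steps, and states that $x_n,y_n\to x^*$ if and only if $\lambda_nFx_n\to0$.

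This criterion fails whenever $\lambda_n\to\lambda>0$ and $Fx^*\neq0$. *Do the algorithms then converge at all?*

There is good reason to expect at least weak convergence. The mappings involved are strict contractions with a uniform constant, and $M_\gamma x$ converges weakly for every $x$ by the nonlinear ergodic theorem [6, 7]. Indeed, for $F=I-a$ and $J_r=I$, equation (1.2) reads

$$x_\gamma=M_\gamma\big(ta+(1-t)x_\gamma\big),\tag{1.4}$$

and weak convergence for $t=1$ is exactly the ergodic theorem.

The closest earlier negative results concern strong convergence. It can fail for iterates, gradient flows and alternating projections [8–10], and also for ergodic means [11]. In 2026, Bauschke and Tung [12, 13] showed that it can fail for the means of firmly nonexpansive mappings and of alternating projections. In all these examples the weak limit exists. We know of no earlier treatment of weak convergence in (1.4).

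In this paper we show that in infinite dimension the answer is negative for every $t\in(0,1)$. Theorem 3.2 determines the worst-case weak oscillation of (1.4) within a factor of two of $\sqrt t(1-t)$, with the exact asymptotic constant as $t\to0$. Theorem 3.3 describes all possible weak cluster sets for $F=I-a$ when $(C-C)^\perp$ is infinite-dimensional. Theorem 3.5 transfers the results to (1.3) with convergent parameters.

## 2 Preliminaries

We assume that $\varphi$ is convex and lower semicontinuous, and that:

- (H1) $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$;
- (H2) $\Theta(\cdot,y)$ is upper semicontinuous;
- (H3) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Fix $r>0$. For each $x$ there is a unique point $y=J_rx$ such that

$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle y-x,z-y\rangle\ge0,\quad\forall z\in H.$$

The mapping $J_r$ is firmly nonexpansive, and its fixed point set is $\Omega$ [14]. The trivial problem $\Theta=0$, $\varphi=0$ gives $J_r=I$. If $\Theta=0$ and $\varphi=\Lambda d_D$ with $\Lambda>0$, then $\Omega=D$ and

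$$J_rx=P_Dx\quad\text{whenever } d_D(x)\le r\Lambda.\tag{2.1}$$

This is the resolvent of [5] with kernel $K=\frac12\|\cdot\|^2$ and $\xi(x,y)=x-y$. We do not impose the weak-to-strong continuity of $K'$ assumed there. The other kernel hypotheses of [5] bound $\|K'x-K'y\|$ below by a positive multiple of $\|x-y\|$, so that assumption would force $\dim H<\infty$.

**Lemma 2.1** [7, 15] *Let $\mathcal S$ be a nonexpansive semigroup with $C\ne\emptyset$.*

(i) *There is a nonexpansive mapping $Q:H\to C$ such that $M_\gamma x\rightharpoonup Qx$ as $\gamma\to\infty$, for every $x$.*

(ii) *For each $s\ge0$, $\|S(s)M_\gamma x-M_\gamma x\|\to0$ as $\gamma\to\infty$, uniformly on bounded sets.*

**Lemma 2.2** [16] *Let $f:H\to\mathbb R$ be convex and continuous. For every initial point, the inclusion $\dot x\in-\partial f(x)$ a.e. has a unique Lipschitz solution on $[0,\infty)$. These solutions form a nonexpansive semigroup, called the flow of $f$, whose common fixed point set is $\operatorname{argmin}f$.*

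Our examples use a curve that turns slowly through an orthonormal sequence. This device is familiar from [8–10], and the curve below is the one underlying Hundal's example. For orthonormal $e_0,e_1,\dots$, put

$$u(n+s)=\cos\frac{\pi s}2\,e_n+\sin\frac{\pi s}2\,e_{n+1},\quad n=0,1,\dots,\quad 0\le s\le1.$$

A *mesh* is a sequence $0=\tau_0<\tau_1<\cdots$ that contains all positive integers and satisfies

$$\Pi:=\prod_{k\ge1}\cos\theta_k>0,\quad\text{where }\theta_k=\tfrac\pi2(\tau_k-\tau_{k-1}).$$

Dividing each $[n,n+1]$ into $2^nN$ equal parts gives $\sum\theta_k^2=\pi^2/(2N)$. Hence $\Pi$ can be taken arbitrarily close to $1$.

**Lemma 2.3** (i) *We have $u(\tau)\rightharpoonup0$ as $\tau\to\infty$, and $\|u(\tau)-u(\tau')\|\ge\min\{1,|\tau-\tau'|\}$.*

(ii) *Given a mesh and $\rho>0$, put $\rho_k=\rho/\prod_{l>k}\cos^2\theta_l$ and $h_k=\rho_ku(\tau_k)$. Then $\rho_k$ decreases strictly to $\rho$, $h_{k-1}-h_k\to0$, and for every $k\geq1$,*

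$$\sup\big\{\langle h_{k-1}-h_k,h-h_k\rangle:h\in\{0,h_{k+1},h_{k+2},\dots\}\big\}<0.$$

*Proof* (i) Weak convergence is clear. Put $s=|\tau-\tau'|$. If the two points lie on the same or on adjacent quarter circles, then $s\le2$ and their inner product is at most $\cos^2(\pi s/4)$. Their distance is therefore at least $\sqrt2\sin(\pi s/4)\ge\min\{1,s\}$. In all other cases they are orthogonal.

(ii) Only the last assertion needs proof. Let $\nu_k$ be the unit vector in the direction of the left derivative of $u$ at $\tau_k$. Then $\nu_k\perp u(\tau_k)$, and $\langle\nu_k,u(\tau)\rangle\ge0$ for $\tau\ge\tau_k$. Moreover,

$$h_{k-1}-h_k=b_ku(\tau_k)-\rho_{k-1}\sin\theta_k\,\nu_k,\qquad b_k=\rho_{k-1}\cos\theta_k-\rho_k>0.$$

So the supremum is at most $b_k(\rho_{k+1}-\rho_k)<0$. □

The next two lemmas turn successive projections into flows, first approximately and then exactly. Building convex functions from nested convex sets on rapidly separating scales is a known technique; compare [17].

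**Lemma 2.4** *Let $D_1\supset D_2\supset\cdots$ be closed convex sets with intersection $C\neq\emptyset$, and let $0<\delta<1$. There are a convex function $f$ with Lipschitz gradient and $\operatorname{argmin}f=C$, and times $T_k\to\infty$, such that the means of its flow satisfy*

$$\|M_{T_k}x-P_{D_k}\cdots P_{D_1}x\|\le\delta\,d_C(x),\quad\forall x\in H,\ k\ge1.$$

*Proof* Put $\epsilon_1=1$. Given $\epsilon_k$, choose positive numbers $s_k$, $T_k$ and $\epsilon_{k+1}\le\epsilon_k/2$, in this order, such that

$$e^{-\epsilon_ks_k}\le2^{-k-2}\delta,\qquad T_k\ge\max\{k,4\sigma_k/\delta\},\qquad2\epsilon_{k+1}T_k\le2^{-k-2}\delta,$$

where $\sigma_k=s_1+\dots+s_k$. The function $f=\frac12\sum\epsilon_kd_{D_k}^2$ vanishes exactly on $C$, and $\nabla f=\sum\epsilon_k(I-P_{D_k})$ is Lipschitz.

Let $x_0=x$, $x_k=P_{D_k}x_{k-1}$ and $d=d_C(x)$. These points and the orbit of $x$ lie in the ball of radius $d$ about $P_Cx$. On this ball, $d_{D_j}\le d$ for all $j$.

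The curve $y(s)=x_k+e^{-\epsilon_ks}(x_{k-1}-x_k)$ lies in $D_j$ for $j<k$, and $P_{D_k}y(s)=x_k$. Hence

$$\|\dot y+\nabla f(y)\|\le d\sum_{j>k}\epsilon_j\le2\epsilon_{k+1}d.$$

Monotonicity of $\nabla f$ gives $\|S(s)x_{k-1}-y(s)\|\le2\epsilon_{k+1}ds$. Therefore

$$\|S(s)x_{k-1}-x_k\|\le2^{-k-1}\delta d,\quad s_k\le s\le T_k.$$

By nonexpansiveness and induction, $\|S(s)x-x_k\|\le(1-2^{-k})\delta d/2$ for $\sigma_k\le s\le T_k$. Averaging yields $\|M_{T_k}x-x_k\|\le\delta d/2+2d\sigma_k/T_k\le\delta d$. □

**Lemma 2.5** *Let $C$ be nonempty, closed and convex. Let $\{p_k^i:i\in\mathcal I,\ k\ge0\}$ be a bounded family with $g_k^i:=p_{k-1}^i-p_k^i\ne0$ for $k\ge1$. Suppose there are numbers $m_k>0$ such that, for all $i,j\in\mathcal I$ and $k\ge1$:*

- (a) $\langle g_k^i,p_k^j-p_k^i\rangle\le0$;
- (b) *$\langle g_k^i,z-p_k^i\rangle\le-m_k$ whenever $z\in C$ or $z=p_l^j$ with $l>k$;*
- (c) *for $k\ge2$, the length $L_k=\|g_k^i\|$ is independent of $i$, and $L_k\to0$;*
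- (d) *there is a sequence $q_k\rightharpoonup0$, independent of $i$, with $p_k^i\in C+q_k$ for $k\ge2$.*

*Then there are a $1$-Lipschitz convex function $f$ with $\operatorname{argmin}f=C$ and a nondecreasing integer-valued function $k(\gamma)$, taking all large integer values, such that the means of the flow of $f$ satisfy*

$$\lim_{\gamma\to\infty}\sup_i\|M_\gamma p_0^i-p^i_{k(\gamma)}\|=0.$$

*Proof* Let $R$ be the diameter of the family, and put $n_k^i=g_k^i/\|g_k^i\|$. We call $[p_{k-1}^i,p_k^i]$ the $k$th side of the $i$th polygon. Choose positive numbers $1=\epsilon_1>\epsilon_2>\cdots$ decreasing so fast that

$$f_k:=\sum_{l>k}\epsilon_lL_l\le\frac{\epsilon_km_k}R\quad(k\ge1),\qquad T_k:=\sum_{l=2}^k\frac{L_l}{\epsilon_l}\ge kT_{k-1}\quad(k\ge3).$$

Define affine functions $A_k^i(x)=f_k+\epsilon_k\langle n_k^i,x-p_k^i\rangle$. By (a), $A_k^j(p_k^i)\le f_k$. By (b), $A_k^j\le0$ on $C$ and at all vertices of index greater than $k$.

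We claim that $A_l^j\le A_k^i$ on the $k$th side of the $i$th polygon, for all $j,l$. Let $x=p_k^i+sn_k^i$ lie on this side. If $l\ge k$, then

$$A_l^j(x)\le f_l+\epsilon_l\|x-p_l^i\|\le f_l+\epsilon_l(s+L_{k+1}+\dots+L_l)\le f_k+\epsilon_ks=A_k^i(x).$$

If $l<k$, it suffices to compare the values at the endpoints $p_k^i$ and $p_{k-1}^i$. There $A_k^i$ equals $f_k$ and $f_{k-1}$, while $A_l^j$ is at most $0$ and $f_{k-1}$, respectively. This proves the claim.

Put $f^0=\max\{0,\sup_{i,k}A_k^i\}$, and let $\Sigma$ be the union of $C$ and the polygons. Let $f$ be the supremum of all $1$-Lipschitz affine functions that are at most $f^0$ on $\Sigma$. Then $f\ge f^0$, with equality on $\Sigma$. In particular, $f\geq0$ and $f=0$ on $C$.

If $z\notin C$, choose a continuous affine function $A$ with $A(z)>0>\sup_CA$. By (d), $A\le0$ on all sides of index greater than some $k_0$. On the other sides, $A$ is bounded and $f^0\ge f_{k_0}>0$. A small positive multiple of $A$ is thus admissible in the definition of $f$, so $f(z)>0$. Hence $\operatorname{argmin}f=C$.

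By the claim, $\epsilon_kn_k^i\in\partial f(x)$ on the $k$th side of the $i$th polygon. By Lemma 2.2, the orbit of $p_0^i$ follows this polygon, with speed $\epsilon_k$ on the $k$th side.

Set $k(\gamma)=k$ for $T_{k-1}\le\gamma<T_k$. For $k\geq4$, the orbit of $p_1^i$ lies on sides $k-1$ and $k$ during $[T_{k-2},\gamma]$. Consequently,

$$\|M_\gamma p_1^i-p_k^i\|\le L_{k-1}+L_k+R/(k-1).$$

The orbit of $p_0^i$ reaches $p_1^i$ in time at most $R$, so $\|M_\gamma p_0^i-M_\gamma p_1^i\|\le R^2/\gamma$. The conclusion follows. □

## 3 Main results

We begin with the implicit algorithm. For $0<t<2\eta/\kappa^2$, both $(I-tF)J_r$ and $J_r(I-tF)$ are contractions with constant $\sqrt{1-t(2\eta-t\kappa^2)}<1$. For $F=I-a$ and $0<t<1$, the constant is

$$\beta:=1-t.$$

The *weak cluster set* of a net $\{x_\gamma\}$ is the set of weak limits of sequences $x_{\gamma_n}$ with $\gamma_n\to\infty$. A *weak continuum* is a nonempty set that is compact and connected in the weak topology.

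**Theorem 3.1** *Let $\mathcal S$ be a nonexpansive semigroup with $C\neq\emptyset$, and let $G:H\to H$ be a contraction with constant $q<1$. Define $x_\gamma$ and $x^\circ$ by $x_\gamma=M_\gamma Gx_\gamma$ and $x^\circ=QGx^\circ$.*

(i) *The net $\{x_\gamma\}$ is bounded, and its weak cluster set is a separable weak continuum in $C$.*

(ii) *The net converges strongly if and only if $M_\gamma Gx^\circ$ does. In that case its limit is $x^\circ$.*

*Proof* Since $M_\gamma G$ is a $q$-contraction, every $z\in H$ satisfies

$$(1-q)\|x_\gamma-z\|\le\|M_\gamma Gz-z\|\le(1+q)\|x_\gamma-z\|.\tag{3.1}$$

Thus $x_\gamma\to z$ if and only if $M_\gamma Gz\to z$, and the latter forces $z=QGz$. This proves (ii).

Taking $z=c\in C$ gives $\|x_\gamma-c\|\le\|Gc-c\|/(1-q)$, so the net is bounded. For $\gamma\le\gamma'$, we have $\|M_{\gamma'}y-M_\gamma y\|\le2(1-\gamma/\gamma')\|y-c\|$. Applying (3.1) at $\gamma'$ with $z=x_\gamma$, we obtain a constant $L$ such that

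$$\|x_{\gamma'}-x_\gamma\|\le L(1-\gamma/\gamma'),\quad0<\gamma\le\gamma'.\tag{3.2}$$

The net is therefore a bounded continuous curve. It lies in a closed ball of a separable closed subspace, which is weakly compact and weakly metrizable. The cluster set is the intersection of the weak closures of the tails, which are nested weak continua. So it is a separable weak continuum. It lies in $C$ by Lemma 2.1(ii) and the demiclosedness of $I-S(s)$. □

Part (ii) gives strong convergence when $\dim H<\infty$. In infinite dimension, even weak convergence fails.

**Theorem 3.2** *Let $\dim H=\infty$ and $0<t<1$. Let $W$ be the weak cluster set of* (1.4), *and put*

$$\omega(t)=\sup\frac{\operatorname{diam}W}{d_C(a)},$$

*where the supremum is over all nonexpansive semigroups on $H$ with $C\ne\emptyset$ and all $a\notin C$. Then*

$$\tfrac12\sqrt t\,(1-t)<\omega(t)\le2\sqrt t\,(1-t),\qquad\lim_{t\to0^+}\frac{\omega(t)}{\sqrt t}=1.$$

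*The same holds if the supremum is restricted to flows of convex functions with Lipschitz gradient whose minimizers form a line segment.*

*Proof* Step 1. *The upper bound.* Translate so that $a=0$, and put $d=d_C(0)$ and $\chi=1-t/2$. For $c\in C$ we have $\|x_\gamma-c\|\le\|\beta x_\gamma-c\|$, which is equivalent to $\chi\|x_\gamma\|^2\le\langle x_\gamma,c\rangle$.

Given $w\in W$, choose $\gamma_n\to\infty$ such that $x_{\gamma_n}\rightharpoonup w$ and $\|x_{\gamma_n}-w\|$ has a limit $\rho$. Then

$$\chi(\|w\|^2+\rho^2)\le\langle w,c\rangle,\quad\forall c\in C.\tag{3.3}$$

Take $c=P_C0$. Since $w\in C$, we get $d\le\|w\|\le d/\chi$ and

$$\rho^2\le\|w\|\Big(\frac d\chi-\|w\|\Big)\le\frac{t\,d^2}{2-t}.\tag{3.4}$$

The last inequality holds because $s(d/\chi-s)$ decreases for $s\ge d$.

For $w,w'\in W$, apply (3.3) to each point with the other as $c$. This gives

$$\|w-w'\|^2\le(1-\chi)(\|w\|^2+\|w'\|^2)\le td^2/\chi^2.$$

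On the other hand, $x_{\gamma_n}-M_{\gamma_n}(\beta x^\circ)\rightharpoonup w-x^\circ$ by Lemma 2.1(i). Hence

$$\|w-x^\circ\|^2\le\beta^2\lim_n\|x_{\gamma_n}-x^\circ\|^2=\beta^2\big(\|w-x^\circ\|^2+\rho^2\big).$$

Since $1-\beta^2=t(2-t)$, inequality (3.4) yields $\|w-x^\circ\|\le\beta d/(2-t)$. Combining the two estimates,

$$\operatorname{diam}W\le\frac{2\min\{\sqrt t,\beta\}}{1+\beta}\,d.\tag{3.5}$$

If $\beta^2\ge t$, then $(1+\beta)\beta\ge1$. If $\beta^2\le t$, then $(1+\beta)^2t=1+\beta(t-\beta^2)\ge1$. In either case (3.5) implies $\omega(t)\le2\sqrt t\,\beta$. It also implies $\limsup_{t\to0}\omega(t)/\sqrt t\le1$.

Step 2. *A projection that selects an endpoint of a segment.* Take orthonormal vectors $v,e_0,e_1,\dots$ and numbers $\mu,\sigma>0$ with $\mu+\sigma=\beta$. Put

$$\zeta=\sqrt{1-\sigma^2},\qquad\ell=\sqrt{\frac{\mu\sigma}{2t}},\qquad C=[-\ell v,\ell v],\qquad a=\frac{\zeta+\mu}t\,e_0.$$

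For even $n\ge2$, define

$$w_n=(-1)^{n/2}\ell v,\qquad z_n=w_n+e_n,\qquad p_n=w_n+\zeta e_0+\sigma e_n.$$

With $Gx=ta+\beta x$, we have $g_n:=Gz_n-p_n=-tw_n+\mu(e_0+e_n)$. Let

$$D=\{x:\langle g_m,x-p_m\rangle\le0\text{ for all even }m\ge2\}.$$

For $w\in C$ and $h\perp v$,

$$\langle g_m,w+h-p_m\rangle=t\langle w_m,w_m-w\rangle+\mu\big(\langle e_0+e_m,h\rangle-\zeta-\sigma\big).$$

The first term is at most $2t\ell^2=\mu\sigma$, and it vanishes for $w=w_m$. Therefore $C\subset D$. Also, $w_n+h\in D$ provided that

$$\langle e_0+e_n,h\rangle\le\zeta+\sigma,\qquad\langle e_0+e_m,h\rangle\le\zeta\quad(m\ge2\text{ even},\ m\ne n).\tag{3.6}$$

In particular $p_n\in D$, and hence $P_DGz_n=p_n$.

Step 3. *Moving $p_n$ close to $z_n$.* Fix $\delta\in(0,1)$ and a mesh with $\Pi\ge1-\delta$. For $j<\tau_k\le j+1$, let $N_k$ be the closed convex cone generated by $u(\tau_k),e_{j+1},e_{j+2},\dots$. It is the orthogonal sum of a sector in $\operatorname{span}\{e_j,e_{j+1}\}$ and the positive orthant on $e_{j+2},e_{j+3},\dots$. These cones decrease to $\{0\}$.

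Project $\zeta e_0+\sigma e_n$ successively onto $N_1,N_2,\dots$, and call the results $h^1,h^2,\dots$. As long as $\tau_k\le n-1$,

$$h^k=\zeta\Big(\prod_{l\le k}\cos\theta_l\Big)u(\tau_k)+\sigma e_n.$$

For $n-1<\tau_k\le n$, the point stays in the quadrant spanned by $e_{n-1}$ and $e_n$. Each step either fixes it or projects it onto a ray at angle at most $\theta_k$ from it. Thus, when $\tau_k=n$, the point $h^k$ is a multiple of $e_n$ with coefficient in $[\Pi,1]$.

All these points satisfy (3.6). In the first stage, at most one of the coordinates $0$ and $m$ of $u(\tau_k)$ is nonzero. In the second stage, $n-1$ is odd and $\|h^k\|\le1\le\zeta+\sigma$. So the points $w_n+h^k$ with $\tau_k\le n$, which are the successive projections of $p_n$ onto the sets $C+N_k$, are also its successive projections onto $D\cap(C+N_k)$.

Step 4. *The lower bound.* Apply Lemma 2.4 to

$$D\supset D\cap(C+N_1)\supset D\cap(C+N_2)\supset\cdots,$$

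whose intersection is $C$. Since $d_C(Gz_n)\le3$, Steps 2 and 3 give times $\gamma_n\to\infty$ with $\|M_{\gamma_n}Gz_n-z_n\|\le4\delta$. By (3.1),

$$\|x_{\gamma_n}-z_n\|\le4\delta/t.$$

As $e_n\rightharpoonup0$, the set $W$ has points within $4\delta/t$ of each of $\ell v$ and $-\ell v$. Since $\delta$ is arbitrary,

$$\omega(t)\ge\frac{2\ell}{\|a\|}=\sqrt t\,\frac{\sqrt{2\mu\sigma}}{\mu+\sqrt{1-\sigma^2}}.$$

For $\mu=\sigma=\beta/2$, the denominator is less than $\sqrt2$, so $\omega(t)>\frac12\sqrt t\,\beta$. For small $t$, take instead $\mu=\sqrt t$ and $\sigma=1-t-\sqrt t$. Then $\sigma\to1$ and $1-\sigma^2\sim2\mu$, so the last fraction tends to $1$. Together with Step 1, this proves the theorem. □

We now turn from the size of the cluster set to its shape.

**Theorem 3.3** *Let $0<t<1$, let $C$ be a nonempty closed convex set with $\dim(C-C)^\perp=\infty$, and let $W\subset H$.*

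(i) *The set $W$ is the weak cluster set of* (1.2) *for some nonexpansive semigroup with common fixed point set $C$, some $F=I-a$, and some mixed equilibrium problem with $\Gamma\neq\emptyset$, if and only if $W$ is a separable weak continuum in $C$. The same holds for the equation $x=M_\gamma J_r(I-tF)x$.*

(ii) *Such a realization exists with $J_r=I$ if and only if, in addition, there is $a_0\in H$ with*

$$\sup_{w\in W,\ c\in C}\langle a_0-w,c-w\rangle<\infty.\tag{3.7}$$

*In both cases the semigroup can be chosen as the flow of a Lipschitz convex function.*

Condition (3.7) is automatic when $C$ is bounded.

*Proof* Step 1. *Necessity.* By Theorem 3.1, only (3.7) remains to be shown. If $J_r=I$, the inequality $\|x_\gamma-c\|\le\|x_\gamma+t(a-x_\gamma)-c\|$ gives

$$2\langle a-x_\gamma,c-x_\gamma\rangle\le t\|a-x_\gamma\|^2,\quad\forall c\in C.$$

The right side is bounded, and the left side is a weakly lower semicontinuous function of $x_\gamma$. So (3.7) holds with $a_0=a$.

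Step 2. *A path with cluster set $W$.* For sufficiency, translate so that $0\in W$. In case (i), put $a_0=0$. Choose $\Delta>0$ such that $\operatorname{diam}W\le\Delta$ and $\|a_0-w\|\le\Delta$ on $W$. In case (ii), require also that the supremum in (3.7) be at most $\Delta^2$. By convexity, these bounds persist on $\operatorname{conv}W$.

Choose orthonormal vectors $b_1,b_2,e_0,e_1,\dots$ orthogonal to $C$ and to $a_0$, and fix a mesh.

In its weak topology, $W$ is a compact connected metrizable space. Fix a compatible metric. For each $j$, there is a finite $1/j$-dense chain in $W$ that starts and ends at $0$ and has steps smaller than $1/j$. Concatenating these chains gives a sequence $\{w_n\}_{n\ge2}$ with weak cluster set $W$ and $w_{n+1}-w_n\rightharpoonup0$.

Its piecewise linear interpolation $w(\tau)$, $\tau\ge2$, lies in $\operatorname{conv}W\subset C$ and has the same cluster set. By Lemma 2.3(i),

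$$\|w(\tau)-w(\tau')\|\le\Delta\min\{1,|\tau-\tau'|\}\le\Delta\|u(\tau)-u(\tau')\|.\tag{3.8}$$

Step 3. *A family of polygons.* We suppress the parameter $\tau\ge2$, and use a prime for evaluation at another parameter $\tau'\ge2$. Put

$$v=a_0-w,\qquad\sigma=\sqrt t\,\Delta,\qquad\mu=2\sigma,\qquad\rho=2\mu/\beta.$$

Let $\rho_k$ and $h_k$ be given by Lemma 2.3(ii), so that $h_0=\rho_0e_0$. Define $\psi\in(0,\pi/2)$ and vectors $b,m$ by

$$\cos\psi=\frac12+\frac{\|v\|^2}{4\Delta^2},\qquad b=\sigma(\cos\psi\,b_1+\sin\psi\,b_2),\qquad m=2\sigma b_1-b.$$

Since $\cos\psi\in[\frac12,\frac34]$, we have $|\psi-\psi'|\le2|\cos\psi-\cos\psi'|\le\|w-w'\|/\Delta$. Direct calculation and (3.8) now give

$$\langle m,b\rangle\ge0,\qquad\|m\|^2+t\|v\|^2=3\sigma^2,\qquad\|b-b'\|\le\sigma\|u-u'\|.\tag{3.9}$$

Let $\nu=0$ in case (i) and $\nu=\mu$ in case (ii). Define the point $a$, which is independent of $\tau$, by

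$$ta=ta_0+(\rho_0+\mu+\nu)e_0+2\sigma b_1.$$

Put $z=w+\rho u$, and consider the polygons, indexed by $\tau$, with vertices

$$p_0=ta+\beta z,\qquad p_1=w+h_0+\mu(e_0+u)+b,\qquad p_{k+2}=w+h_k\quad(k\ge0).$$

They form a bounded family. Their side vectors $g_k=p_{k-1}-p_k$ are

$$g_1=tv+\nu e_0+\mu u+m,\qquad g_2=\mu(e_0+u)+b,\qquad g_{k+2}=h_{k-1}-h_k\quad(k\ge1).$$

Step 4. *The hypotheses of Lemma 2.5.* Conditions (c) and (d) follow from $\|g_2\|=3\sigma$ and Lemma 2.3.

For $k\ge2$, condition (a) holds because $p_k'-p_k=w'-w$ is orthogonal to $g_k$. For $k=1$, the identity in (3.9) gives

$$\begin{aligned}2\langle g_1,p_1'-p_1\rangle&=2t\langle v,v-v'\rangle+2\langle m,m-m'\rangle-\mu^2\|u-u'\|^2\\&=t\|w-w'\|^2+\|b-b'\|^2-\mu^2\|u-u'\|^2\\&\le(2\sigma^2-\mu^2)\|u-u'\|^2\le0.\end{aligned}\tag{3.10}$$

For $k\ge3$, condition (b) follows from Lemma 2.3(ii). To treat $k=2$, note that each $h_l$ is orthogonal to $e_0$ or to $u(\tau)$, because $\tau\geq2$. Hence $\langle e_0+u,h_l\rangle\le\rho_l$. For $c\in C$ and $h\in\{0,h_1,h_2,\dots\}$, we obtain

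$$\langle g_2,c+h-p_2\rangle\le\mu(\rho_1-\rho_0)<0.$$

Finally, in case (ii), for $c\in C$ and $h\in\{0,h_0,h_1,\dots\}$,

$$\begin{aligned}\langle g_1,c+h-p_1\rangle&=t\langle v,c-w\rangle+\mu\langle e_0+u,h\rangle-\mu(\rho_0+2\mu)-\langle m,b\rangle\\&\le\sigma^2-2\mu^2<0.\end{aligned}$$

Thus Lemma 2.5 applies to the full polygons in case (ii), and to the polygons starting at $p_1$ in case (i). Let $\mathcal S$ be the resulting flow. Its common fixed point set is $C$.

Step 5. *The equilibrium problem in case* (i). Here the resolvent will traverse the first side. Put

$$D=\{x:\langle g_1(\tau),x-p_1(\tau)\rangle\le0\text{ for all }\tau\ge2\}.$$

By (3.10), $p_1\in D$, so $P_Dp_0=p_1$. Since $v=-w$ and $\nu=0$, relation (3.9) gives

$$\langle g_1,-p_1\rangle=t\|w\|^2-\mu^2-\langle m,b\rangle<0,$$

$$\langle g_1,ta-p_1\rangle=t\|w\|^2-\mu^2+\|m\|^2=-\sigma^2<0.$$

Hence $0$ belongs both to $D$ and to $\widetilde D=\{x:ta+\beta x\in D\}$.

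Take $\Theta=0$ and $\varphi=\Lambda d_{\widetilde D}$. Then $0\in\Gamma$. For large $\Lambda$, formula (2.1) gives, for all $\tau$,

$$(I-tF)J_rz=ta+\beta P_{\widetilde D}z=P_Dp_0=p_1.$$

For the reversed order, take $\varphi=\Lambda d_D$ instead. Again $0\in\Gamma$, and $J_r(I-tF)z=p_1$.

Step 6. *The cluster set.* Let $G$ be the contraction in the equation $x_\gamma=M_\gamma Gx_\gamma$ under consideration. In every case, $Gz(\tau)$ is the initial vertex of the polygon to which Lemma 2.5 was applied. After shifting the index $k(\gamma)$, that lemma gives

$$\sup_{\tau\ge2}\|M_\gamma Gz(\tau)-w(\tau)-h_{k(\gamma)}\|\to0.$$

Choose $\tau=\tau_{k(\gamma)}$. Since $h_k-\rho u(\tau_k)\to0$, inequality (3.1) yields

$$\|x_\gamma-w(\tau_{k(\gamma)})-\rho u(\tau_{k(\gamma)})\|\to0.$$

Now $u(\tau)\rightharpoonup0$, and $\tau_{k(\gamma)}$ tends to infinity and takes every large integer value. By Step 2, the weak cluster set of $\{x_\gamma\}$ is exactly $W$. □

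**Corollary 3.4** *Let $t$ and $C$ be as in Theorem 3.3. The net* (1.4) *converges weakly for every $a$ and every nonexpansive semigroup with common fixed point set $C$ if and only if $C$ is an affine subspace.*

*Proof* If $C$ is affine, then (3.7) forces $a_0-w\perp C-C$ for every cluster point $w$. So $P_Ca_0$ is the only cluster point of a bounded net.

Otherwise there are $c_1,c_2\in C$ and $s>0$ with $z=c_2+s(c_2-c_1)\notin C$. Put $c_3=(sc_1+P_Cz)/(1+s)\in C$. Then

$$c_2-c_3=\frac{z-P_Cz}{1+s}\neq0,$$

and $\langle c_2-c_3,\cdot\rangle$ is bounded above on $C$. The segment $W=[c_3,c_2]$ thus satisfies (3.7) with $a_0=c_2$, and Theorem 3.3(ii) realizes it as a cluster set. □

It remains to treat the explicit algorithm. We use the same conditions on $\{t_n\}$ as [5].

**Theorem 3.5** *Let $C\ne\emptyset$ and $F=I-a$. Let $\{x_n\}$ and $\{y_n\}$ be generated by* (1.3) *from any $x_0$, with $\lambda_n\in(0,1)$ and $\alpha_n\in[0,1]$. Suppose that*

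$$\lambda_n\to\lambda\in(0,1),\qquad\alpha_n\to\alpha>0,\qquad t_n\to\infty,\qquad t_{n+1}/t_n\to1.$$

*Put $t=\lambda/(\lambda+\alpha(1-\lambda))\in(0,1)$, and let $W$ be the weak cluster set of the net defined by $z_\gamma=M_\gamma J_r(ta+\beta z_\gamma)$. Then*

$$\|y_n-ta-\beta z_{t_n}\|\to0,$$

*and the weak cluster set of $\{y_n\}$ is $ta+\beta W$. In particular, if $\dim H=\infty$, there are $a$ and a flow of a convex function with Lipschitz gradient such that, with $J_r=I$, neither $\{x_n\}$ nor $\{y_n\}$ converges weakly for any $x_0$.*

*Proof* We have $y_{n+1}=U_ny_n$, where

$$U_ny=\lambda_{n+1}a+(1-\lambda_{n+1})\big[(1-\alpha_n)y+\alpha_nM_{t_n}J_ry\big]$$

is a contraction with constant $1-\lambda_{n+1}$. The points $\bar y_n=ta+\beta z_{t_n}$ are bounded, and $M_{t_n}J_r\bar y_n=z_{t_n}$. By the choice of $t$,

$$\lambda a+(1-\lambda)\big[(1-\alpha)\bar y_n+\alpha z_{t_n}\big]=\bar y_n.$$

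Hence $U_n\bar y_n-\bar y_n\to0$. Also $\bar y_{n+1}-\bar y_n\to0$, by (3.2). Therefore

$$\|y_{n+1}-\bar y_{n+1}\|\le(1-\lambda_{n+1})\|y_n-\bar y_n\|+o(1).$$

Since $\lambda>0$, it follows that $y_n-\bar y_n\to0$.

For large $\gamma$, let $n$ be the last index with $t_n\le\gamma$. Then $n\to\infty$ and $t_n/\gamma\to1$ as $\gamma\to\infty$. By (3.2), the sequence $\{z_{t_n}\}$ has the same weak cluster set as the net $\{z_\gamma\}$. This identifies the cluster set of $\{y_n\}$.

The last assertion follows from Theorem 3.2 and the identity $y_n=\lambda_na+(1-\lambda_n)x_n$. □

**Remark 3.6** Some restriction on $C$ is necessary in Theorem 3.3 and Corollary 3.4. If $C$ has nonempty interior, every orbit converges strongly [18, Proposition 5.10], and so does $\{x_\gamma\}$ by Theorem 3.1(ii). We have not classified the cluster sets when $(C-C)^\perp$ is finite-dimensional, and we have not determined $\omega(t)$ exactly for fixed $t$.
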